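# Nowhere to Go: Pointwise Trust Regions Freeze Random Matrix Product Wavefunctions

Claude

*Autonomous unpublished manuscript*

## Abstract

The improvement certificate of Proximal Wavefunction Optimization (PWO) assumes that each update changes every Born probability by a bounded factor. We show that this assumption alone can cost exponential time. We consider matrix product states, an exactly samplable linear recurrent ansatz, with fixed bond dimension $\chi\ge3$ on $N$ spins and a random, weight-shared, near-unitary initialization. With high probability, every sequence of such states whose probability ratios stay within $e^{\pm cN}$ is frozen for $e^{cN}$ steps. Up to conjugation, gauge, and scalar factors on single sites and the two ends, its tensors move by at most $e^{-cN}$. For large $\chi$, no such sequence improves on the best classical configuration by more than an arbitrarily small energy per site, for any bounded chain Hamiltonian of given range. This holds for every optimizer, batch size and penalty. The barrier is sharp: $O(N)$ clipped steps reach the classical energy density, and $e^{O(N)}$ steps approximate any state of the ansatz. On the transverse-field paramagnet, steps certified by PWO's infidelity bound converge from the same start in $O(N^2)$ iterations.

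## 1 Introduction

Variational Monte Carlo searches for a ground state by repeatedly updating a parameterized wavefunction. Duque et al. (2026) treat this search as policy optimization and introduce PWO, an analogue of PPO (Schulman et al., 2017). They prove two guarantees for finite updates, both for arbitrary parameterizations. The first controls the energy change through the infidelity between consecutive states. The second, their clipped improvement certificate, replaces the infidelity by a function of the clip ranges. It requires the clip constraints to hold at every configuration.

Duque et al. point out that their algorithm does not enforce this requirement. The natural next step is to enforce it, sharpen the penalty, and obtain an efficient algorithm whose every step is certified. The requirement looks mild, since it allows a probability to grow by a factor $2^N$ in $O(N/\epsilon)$ steps.

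We show that this program fails for a standard ansatz. When amplitudes arise by interference, they nearly cancel on some configurations. A ratio constraint forces all these cancellations to survive the next update, and together they determine the parameters with exponential precision.

**Contributions.** The following results concern matrix product states of fixed bond dimension $\chi\ge 3$, initialized as in Section 3.

- We prove that pointwise ratio constraints freeze the tensors, up to local scalar factors, for exponentially many steps. This holds even for exponentially wide clip ranges.
- For large $\chi$, we deduce that clipped runs cannot beat the classical energy density in subexponential time. On the Ising and $J_1$–$J_2$ chains used to benchmark PWO, the relative error stays above roughly $1/5$ and $2/3$.
- We show that both the energy threshold and the exponential order of the time are optimal.
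- We separate the two guarantees of PWO exponentially, on one Hamiltonian, ansatz and initial state.

## 2 Background

### 2.1 Matrix Product States

Let $\mathcal M_\chi$ be the set of nonzero functions on $\{0,1\}^N$ of the form
$$\psi(s)=x\,B_1(s_1)\cdots B_N(s_N)\,y,$$
where $x$ is a row, $y$ is a column, and the $B_j(a)$ are arbitrary complex $\chi\times\chi$ matrices. These states are linear recurrent networks with exact autoregressive sampling (Wu et al., 2023). A *gauge change* inserts $gg^{-1}$ between adjacent factors. The Born distribution is $\mathcal P_\psi=|\psi|^2/\|\psi\|^2$.

### 2.2 Classical Energy

A Hamiltonian has *range $k$* if $H=\sum_{i=1}^N h_i$, where $\|h_i\|\le1$ and $h_i$ acts on $k$ cyclically consecutive sites. We write $E[\psi]$ for the variational energy and
$$E_{\rm cl}=\min_s\langle s|H|s\rangle$$
for the energy of the best classical configuration.

### 2.3 The Guarantees of PWO

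Let $\psi,\psi'$ be normalized, with common support and nonnegative overlap. Put $\mathcal I=1-|\langle\psi|\psi'\rangle|^2$ and $E=E[\psi]$. The *infidelity energy bound* of Duque et al. (2026, Section 4) is
$$E[\psi']-E\le 2\,\mathrm{Re}\langle\psi'|H-E|\psi\rangle+2\|H-E\|\big(1-\sqrt{1-\mathcal I}\big).\tag{1}$$
Their *clipped improvement certificate* bounds the same difference by a surrogate loss plus a penalty depending on $\epsilon$ and $\delta$. It assumes that phase increments are at most $\delta$ and that
$$1-\epsilon\le \mathcal P_{\psi'}(s)/\mathcal P_\psi(s)\le1+\epsilon\qquad\text{for all }s.\tag{2}$$

## 3 Clipped Runs

A *$K$-clipped run* is any sequence $\psi_0,\psi_1,\dots$ in $\mathcal M_\chi$ with
$$K^{-1}\mathcal P_{\psi_t}(s)\le \mathcal P_{\psi_{t+1}}(s)\le K\,\mathcal P_{\psi_t}(s)\qquad\text{for all }s,t.$$
Phases are unconstrained, the energy may increase, and the sequence may be chosen with full knowledge of $H$. Taking $K=e^{cN}$ covers (2) for all $\epsilon\le1-e^{-cN}$. It also covers token-level constraints that keep each conditional probability ratio in $[1-\epsilon,1+\epsilon]$, if $\epsilon\le\min(c,1)/2$.

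For a binary word $w$, write $A_w=A_{w_1}A_{w_2}\cdots$. The initial state is
$$\psi_0(s)=x_0A_sy_0.\tag{3}$$
In the *random initialization*, $A_a=U_a(I+\sigma G_a)$ for $a=0,1$. Here $\sigma>0$, the $U_a$ are Haar unitaries, and $G_a,x_0,y_0$ have standard complex Gaussian entries. All are independent and are drawn once for all $N$. Later iterates need not share weights across sites.

Call a pair $(A_0,A_1)$ of invertible matrices *dense* if the products $A_w$ are dense in $\mathrm{PGL}_\chi(\mathbb C)$.

**Proposition 3.1 (Random pairs are dense).** *For each $\chi\ge3$, the random pair is dense with probability tending to one as $\sigma\to0$.* The proof is in Appendix A.4.

## 4 Theoretical Analysis

Our first result identifies everything a clipped run can do in subexponential time.

**Theorem 4.1 (Freezing).** *Let $\chi\ge3$, let $(A_0,A_1)$ be dense, and let $x_0,y_0\ne0$. There are $c>0$ and integers $b,N_0$ with the following property. For $N\ge N_0$, every $e^{cN}$-clipped run from (3), and every $t\le e^{cN}$, either $\psi_t$ or its complex conjugate equals*
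$$f_L(u)f_R(v)\prod_{j=1}^nf_j(s_j)\;\cdot\;L(u)B_1(s_1)\cdots B_n(s_n)R(v).\tag{4}$$
*Here $u$ denotes the first $b$ spins, $v$ the last $b'<3b$ spins, and $s$ the $n$ spins between them. The scalars $f$ are nonzero, and $L(u),B_j(a),R(v)$ are within $e^{-cN}$ of $x_0A_u,A_a,A_vy_0$, respectively.* The proof is in Appendices A.1–A.3.

To see why, cut the chain in the middle, so that each amplitude pairs a left vector with a right vector. Both families are exponentially dense in projective space. A clipped update preserves near-orthogonality between them, so it is almost a gauge change. The density survives constant-size perturbations of the tensors, which lets us repeat the argument at every step.

The factors $f$ remain free. The next theorem shows that they give essentially no energy below the classical value.

**Theorem 4.2 (Classical energy barrier).** *Fix $k\ge1$ and $\theta,\beta>0$. For every sufficiently large $\chi$ there is $\sigma_0>0$ such that, for each $0<\sigma<\sigma_0$, the random initialization has the following property with probability at least $1-\beta$. There are $c>0$ and $N_0$ such that, for all $N\ge N_0$, all range-$k$ Hamiltonians and all $e^{cN}$-clipped runs from $\psi_0$,*
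$$E[\psi_t]\ge E_{\rm cl}-\theta N\qquad\text{for every }t\le e^{cN}.$$
The proof is in Appendix A.5.

No penalty appears in this statement. Sharpening the certificate therefore cannot help while hypothesis (2) is kept with $\epsilon$ bounded away from one.

**Proposition 4.3 (Matching upper bounds).** *Fix $\chi,k,\sigma,\theta$ and $\epsilon,\delta\in(0,1)$. Almost surely over the random initialization, for all large $N$, runs in $\mathcal M_\chi$ that obey (2) and the phase constraint can reach:*

*(a) energy at most $E_{\rm cl}+\theta N$ in $O(N)$ steps, for any range-$k$ Hamiltonian;*

*(b) distance at most $e^{-N}$ from any unit vector of $\mathcal M_\chi$ in $e^{O(N)}$ steps.*

These runs need not decrease the energy monotonically. The proof is in Appendix A.6.

Finally, the infidelity bound does not share this obstruction.

**Proposition 4.4 (Infidelity-certified convergence).** *Let $H=-\sum_iX_i$, where $X_i$ flips spin $i$, and let $\psi_{t+1}\propto e^{-H/(8N)}\psi_t$ start from the random initialization. The iterates stay in $\mathcal M_\chi$. Almost surely they have full support, and the right side of (1) is negative at each step from a non-eigenstate. For all large $N$, the energy error is at most $e^{-N}$ after $O(N^2)$ steps.* The proof is in Appendix A.7.

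## 5 Spin-chain Benchmarks

We apply Theorem 4.2 to three periodic chains, rescaling the terms where necessary. The last column holds up to an arbitrarily small constant, under the conditions of that theorem.

| Hamiltonian | $E_{\rm cl}/N$ | Attained in $\mathcal M_\chi$ | Relative error for $e^{cN}$ steps |
|---|---|---|---|
| Ising, $J=0$, $h=1$ | $0$ | $-1$ | $\ge1$ |
| Ising, $J=h=1$ | $-1$ | $-5/4$ | $\ge1/5$ |
| $J_1=1$, $J_2=1/2$, $N$ even | $\ge-1/8$ | $-3/8$ | $\ge2/3$ |

The value $-5/4$ comes from the product state with $\langle X\rangle=1/2$ and $\langle Z\rangle=\sqrt3/2$. In the last row, the diagonal energy is $\frac18\sum_i(z_iz_{i+1}+z_{i+1}z_{i+2}+z_iz_{i+2})\ge-N/8$, where $z_i=\pm1$. A product of singlets is an exact ground state (Majumdar and Ghosh, 1969) and has bond dimension two.

In the first and last rows the ansatz contains a ground state. By Proposition 4.3, the shortest clipped run approximating it has length $e^{\Theta(N)}$.

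## 6 Related Work

**Trust Regions and Lower Bounds.** The closest work is Duque et al. (2026), which proves one-step guarantees and no iteration bounds. Wang et al. (2019) show that PPO clipping does not enforce a ratio bound, and Ao et al. (2026) study policy optimization with that bound as a hard constraint. Li et al. (2021) give an exponential lower bound for softmax policy gradient on a constructed decision process. Our bound applies to every update rule satisfying the constraint and is uniform over objectives. We know of no earlier superpolynomial lower bound caused by the constraint itself.

**Rigidity and Matrix Product States.** Under injectivity assumptions, equal matrix product states have gauge-equivalent tensors (Pérez-García et al., 2007). Theorem 4.1 uses only the moduli of amplitudes, known up to an exponential factor. Zhang et al. (2026) study the absence of poor local minima for this ansatz. Our obstruction is independent of the energy landscape.

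**Techniques.** Lemma A.1 is a quantitative relative of Uhlhorn's theorem (1963). Its proof combines von Staudt's coordinate constructions with the doubling argument of Hyers (1941). Cuesta and Wolf (2018) study stability when all transition probabilities are preserved up to a small additive error, a hypothesis unavailable here. Lemma A.2 uses the covering property behind blenders (Bonatti and Díaz, 1996; Nassiri and Pujals, 2012). The Lie algebra step in Appendix A.4 is standard (see Breuillard and Gelander, 2003). The span-growth argument in Appendix A.5 follows the idea of the quantum Wielandt inequality (Sanz et al., 2010).

## 7 Conclusion

For fixed-size matrix product tensors with near-unitary random initialization, the hypothesis of PWO's clipped certificate forbids almost all learning for exponentially many steps. Wider clips, better optimizers and sharper penalties do not remove this obstruction. An efficient certified method for this setting must allow some probabilities to change by exponentially large factors, as the infidelity bound does. Appendix B lists the limits of these results.

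# Appendix

## A Mathematical Statements

Constants $C$ may change between lines and never depend on $N$, $K$ or $t$. We use the projective metric $d(y,z)=\|y\wedge z\|/(\|y\|\|z\|)$. A family of nonzero vectors is *$\kappa$-dense* if every nonzero vector is within distance $\kappa$ of a member. An invertible matrix $g$ expands $d$ by at most $\mathrm{cond}(g)^2$.

### A.1 Near-Orthogonality Determines the Gauge

**Lemma A.1 (Stable rigidity).** *Let $\chi\ge3$. There is $C=C(\chi)$ such that the following holds for $K\ge2$ and $\kappa\le K^{-C}$. Let rows $(x_u)$ and columns $(y_v)$ be $\kappa$-dense in $\mathbb C^\chi$, and let $x'_u,y'_v\in\mathbb C^\chi$ satisfy*
$$K^{-1}|x_uy_v|\le|x'_uy'_v|\le K|x_uy_v|\qquad\text{for all }u,v.$$
*After conjugating all primed vectors if necessary, there is an invertible $g$ with $d(x'_ug^{-1},x_u)\le K^C\kappa$ and $d(gy'_v,y_v)\le K^C\kappa$ for all $u,v$.*

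*Proof.* Call a quantity *negligible* if its modulus is at most $K^{O(1)}\kappa$, and write $\approx$ for equality up to a negligible error. Call it *moderate* if its modulus lies between $K^{-O(1)}$ and $K^{O(1)}$. All exponents depend only on $\chi$.

Normalize the unprimed vectors and rescale their partners accordingly. Enlarge both families to include all unit vectors, giving each new vector the partner of an old one within distance $\kappa$. Then all pairs satisfy
$$K^{-1}(|xy|-4\kappa)\le|x'y'|\le K(|xy|+4\kappa).\tag{5}$$
For a vector that is not normalized, a prime denotes a fixed partner of its normalization.

*Normalization.* The matrix with entries $(e_i^\top)'e_j'$ has moderate diagonal and negligible off-diagonal entries. It is therefore invertible, and we may choose the gauge so that $(e_i^\top)'=e_i^\top$. Testing (5) against the basis vectors gives:

(P) Every primed vector has moderate norm. A coordinate of it is negligible if that coordinate of the unprimed unit vector is zero, and moderate if that coordinate has modulus at least $1/(20\chi)$.

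A further diagonal gauge change with moderate entries preserves (P) and makes $(1,\dots,1)'=(1,\dots,1)$ for the all-ones column.

*Coordinates.* For $y=(1,z_2,\dots,z_\chi)^\top$ with all $|z_j|\le10$, put $F_j=y'_j/y'_1$. These numbers are at most $K^{O(1)}$ in modulus. We repeatedly use (P) and the fact that $xy=0$ implies $x'y'\approx0$.

1. The row defining $z_j=a$ gives $F_j\approx h_j(z_j)$ for some function $h_j$ bounded by $K^{O(1)}$. Moreover $h_j(0)\approx0$ and $h_j(1)\approx1$.
2. The row defining $z_j=z_2$ gives $h_j\approx\lambda_jh_2$. Evaluating at $1$ gives $\lambda_j\approx1$. Write $h=h_2$.
3. The row defining $z_3=z_2+a$ gives $h(z+a)\approx\lambda(a)h(z)+\mu(a)$ for $|z|,|a|\le5$. This row also annihilates $w=e_2+e_3$, so $\lambda(a)\approx w'_3/w'_2$ for all $a$. Hence $\lambda(a)\approx\lambda(0)\approx1$. Setting $z=0$ gives $h(z+a)\approx h(z)+h(a)$.
4. The row defining $z_3=iz_2$ gives $h(iz)\approx h(i)h(z)$. Thus $h(i)^2\approx h(-1)\approx-1$, so $h(i)\approx i$ or $h(i)\approx-i$.

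Let $\iota$ be the identity or complex conjugation, according to this sign. The function $e=h-\iota$ is bounded, approximately additive, and negligible at $0,1,i,1+i$. For $z$ in the closed unit square $Q$, write $2z=\tilde z+w$ with $\tilde z\in Q$ and $w\in\{0,1,i,1+i\}$. Then $2e(z)\approx e(\tilde z)$. Taking suprema shows that $\sup_Q|e|$ is negligible. By translation, $e$ is negligible on the unit disc.

Thus $d(y',\iota y)\approx0$ whenever the first coordinate of $y$ is a largest one. The same argument applies with any other coordinate in this role. The choices of $\iota$ agree, because $(1,i,1,\dots,1)^\top$ is covered in every case and is a constant distance from its conjugate. After conjugating if necessary, $d(y',y)\approx0$ for the chosen partner of every $y$.

Each $x'_u$ now has moderate norm and is negligible on the unit vectors of $\ker x_u$. Hence $d(x'_u,x_u)\approx0$, and this holds throughout the enlarged family of rows. Exchanging rows and columns gives $d(y'_v,y_v)\approx0$ for every $v$. ∎

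We also need one elementary fact.

(F) There are $\eta\in(0,1/100]$ and $C$, depending on $\chi$, such that if $d(Dy,y)\le\xi$ on a $2\eta$-dense set, then $\|D-(\operatorname{tr}D/\chi)I\|\le C\xi\|D\|$.

Indeed, $Dy\wedge y$ depends only on the traceless part $D_0$ of $D$. The expression $\max_{\|y\|=1}\|D_0y\wedge y\|$ is a norm on traceless matrices, and the function being maximized is $C\|D_0\|$-Lipschitz in $d$. For small $\eta$, a $2\eta$-dense set attains half the maximum. We fix such an $\eta$.

### A.2 Robust Exponential Density

For a unit column $y$, let $g_y=(I+3yy^\dagger)/4$. Let $\mathcal K$ be the compact set consisting of all $g_y$ and all unitaries.

For a dense pair, there is a length $b$ such that every element of $\mathcal K$ is within $\eta/4$ of a multiple of some $A_w$ with $|w|=b$. To see this, take a fine finite net of $\mathcal K$. Every element of $\mathrm{SL}_\chi(\mathbb C)$ is a commutator (Shoda, 1936), so each net point is projectively $p_iq_ip_i^{-1}q_i^{-1}$. Approximate these four factors by words. In the displayed order they approximate the net point, and in the order $p_ip_i^{-1}q_iq_i^{-1}$ they approximate $I$. Concatenate over all $i$, using the first order for exactly one index. The resulting words have equal length.

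Write $N=b+n+b'$ with $n=2mb$ and $b\le b'<3b$, and split the $n$ middle sites into $2m$ blocks of length $b$. Call an expression (4) a *presentation*. Its *radius* is the largest distance of $L(u),B_j(a),R(v)$ from $x_0A_u,A_a,A_vy_0$.

By continuity, there is $r_0>0$, independent of $N$, such that every presentation of radius at most $r_0$ has these properties:

- (R1) The families $L(u)$ and $R(v)$ are $\eta$-dense.
- (R2) In each block, every element of $\mathcal K$ is within $1/100$ of a multiple of the block product along some word.
- (R3) The norms of $L(u)$, $R(v)$, $B_j(a)$ and $B_j(a)^{-1}$ are bounded above and below by positive constants.

Property (R1) holds because the words of length $b$ approximate all unitaries, which act transitively on directions.

**Lemma A.2 (Exponential density).** *In a presentation of radius at most $r_0$, the right vectors $B_{mb+1}(s_{mb+1})\cdots B_n(s_n)R(v)$ are $2^{-m}$-dense. So are the left vectors $L(u)B_1(s_1)\cdots B_{mb}(s_{mb})$.*

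*Proof.* Let $S$ be $\kappa$-dense with $\kappa\le1/4$. We show that its images under the products of one block are $\kappa/2$-dense.

Given a unit vector $y$, choose a multiple $B$ of a block product with $\|B-g_y\|\le1/100$. Its largest singular value is at most $1.01$, and the others lie in $[0.24,0.26]$. Since $g_yy=y$, we have $d(B^{-1}y,y)\le\|B^{-1}(y-By)\|\le1/24$.

Choose $z\in S$ within $\kappa$ of $B^{-1}y$. Both points are within $1/2$ of $y$. Any unit vector $w$ that close to $y$ satisfies $\|Bw\|\ge|y^\dagger w|-0.01\ge0.85$. Therefore
$$d(Bz,y)\le\frac{1.01\cdot0.26}{0.85^2}\,\kappa\le\kappa/2.$$
Start from (R1) and apply this $m$ times. For the left vectors, transpose and use $g_y^\top=g_{\bar y}$. ∎

### A.3 Proof of Theorem 4.1

**Lemma A.3 (One step).** *There is $C$ such that the following holds when $K\ge2$ and $K^C(2/3)^m\le1$. Suppose that $\psi$ has a presentation of radius at most $r_0$, and that $\psi'\in\mathcal M_\chi$ satisfies $K^{-1}|\psi|\le|\psi'|\le K|\psi|$ pointwise. Then $\psi'$ or its conjugate has a presentation whose tensors are within $K^C(2/3)^m$ of those of $\psi$.*

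*Proof.* Divide both states by the scalar factors in the presentation of $\psi$. The second state still has the form $L'(u)B'_1(s_1)\cdots B'_n(s_n)R'(v)$.

Apply Lemmas A.1 and A.2 at the central bond. After a gauge change there, and possibly conjugation, every primed left or right vector is within projective distance $\xi=K^C2^{-m}$ of its unprimed counterpart. We treat the right half. The left half is symmetric.

By (R2), choose a word $o$ on this half whose product in each block is projectively within $1/100$ of $I$. Any product over consecutive sites that follows $o$ except at one site at most has condition number at most
$$\Lambda=C(101/99)^m.$$
Note that $\Lambda^3\xi\le K^C(2/3)^m$ after enlarging $C$. A sufficiently large constant in the hypothesis therefore makes all errors below as small as needed.

Let $P,P'$ be the products along $o$. Then $d(P^{-1}P'R'(v),R(v))\le\Lambda^2\xi$. By (R1), these vectors span $\mathbb C^\chi$, so $P'$ and all its factors are invertible. Change gauge successively on the bonds to the right of the center so that $B'_j(o_j)=B_j(o_j)$ at every site. This leaves the right vectors at the center unchanged. Now $P'=P$, so
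$$d(R'(v),R(v))\le\Lambda^2\xi.$$
In particular, the $R'(v)$ are $2\eta$-dense.

Fix a site $j$ and let $a\ne o_j$. Let $T,T'$ be the products along $o$ with the letter at $j$ replaced by $a$, and put $D=T^{-1}T'$. Then $d(DR'(v),R'(v))\le2\Lambda^2\xi$ for all $v$. By (F), $D=\lambda(I+O(\Lambda^2\xi))$ for some $\lambda\ne0$.

On the other hand, $D=Q^{-1}B_j(a)^{-1}B'_j(a)Q$, where $Q$ is the product along $o$ to the right of $j$. Hence
$$B'_j(a)=\lambda B_j(a)\big(I+O(\Lambda^3\xi)\big).$$
Absorb these scalars, and suitable scalars for the $R'(v)$, into the factors $f$. Property (R3) gives the claimed distances. ∎

To prove the theorem, take $K=e^{cN}$. Since $m\ge N/(2b)-2$, we can choose $c>0$ so that $K^C(2/3)^m\le e^{-2cN}$ for large $N$. The initial state has a presentation of radius zero. Normalize the iterates and apply Lemma A.3 inductively, noting that conjugation does not affect moduli. At time $t\le e^{cN}$, the radius is at most $te^{-2cN}\le e^{-cN}\le r_0$, so the induction continues. ∎

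### A.4 Proof of Proposition 3.1

Let $\Gamma$ be the closure of the products $A_w$ in $\mathrm{PGL}_\chi(\mathbb C)$, including the empty word. A hat denotes normalization to determinant one.

Almost every Haar pair generates a dense subgroup of $\mathrm{PU}(\chi)$ (Auerbach, 1934). The positive words $U_w$ are then dense too, since a closed subsemigroup of a compact group is a group. Fix such a pair and the matrices $G_a$.

*Step 1: $\Gamma$ is a group for small $\sigma$.* For each word,
$$\hat A_w^\dagger\hat A_w=I+\sigma Z_w+O_w(\sigma^2),\qquad Z_{wv}=Z_v+U_v^\dagger Z_wU_v,$$
where $Z_w$ is traceless and Hermitian. Here $Z_0$ is the traceless part of $G_0+G_0^\dagger$. For the word $0^j$ of $j$ zeros, $Z_{0^j}/j$ converges to the diagonal part $Z_\infty$ of $Z_0$ in the eigenbasis of $U_0$. Almost surely $Z_\infty\ne0$.

Let $\rho$ be a singular density matrix. The function $V\mapsto\operatorname{tr}(V^\dagger Z_\infty V\rho)$ has Haar mean zero. It is not identically zero, since neither matrix is scalar. It is therefore negative at some $U_v$, and $\operatorname{tr}(Z_{0^jv}\rho)<0$ for large $j$. By compactness, there are a finite set of words $\mathcal W$ and $c_1>0$ such that
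$$\min_{w\in\mathcal W}\operatorname{tr}(Z_w\rho)\le-c_1$$
for every density matrix with sufficiently small determinant.

Put $\Psi(g)=\|\hat g\|_F^2$ and $\rho=\hat g\hat g^\dagger/\Psi(g)$. Then $\det\rho=\Psi(g)^{-\chi}$ and
$$\Psi(A_wg)=\Psi(g)\big(1+\sigma\operatorname{tr}(Z_w\rho)+O(\sigma^2)\big).$$
For small $\sigma$, some word therefore reduces $\Psi$ by a fixed factor whenever $\Psi$ is large. So every $g$ can be moved into one fixed compact set by left multiplication by an element of $\Gamma$.

Given $h\in\Gamma$, choose $h_j\in\Gamma$ so that the sequence $g_{j+1}=h_jhg_j$ stays in this compact set. There are $i<j$ with $g_jg_i^{-1}$ arbitrarily close to the identity, and $g_jg_i^{-1}\in\Gamma h$. Hence $h^{-1}\in\Gamma$.

*Step 2: $\Gamma$ is not discrete.* For fixed $\sigma$, the pair $(A_0,A_1)$ has a Lebesgue density. Distinct words of equal length almost surely give projectively distinct products. Indeed, proportionality is an algebraic condition, and it fails for $A_0=\mathrm{diag}(2,1,\dots,1)$ and $A_1=A_0+e_1e_2^\top$.

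The $2^j$ normalized products of length $j$, and their inverses, have norm at most $e^{C\sigma j}$. By the pigeonhole principle, two of them differ by at most $Ce^{C\sigma j}2^{-j/(2\chi^2)}$. For small $\sigma$, their quotients are nontrivial elements of $\Gamma$ tending to the identity.

*Step 3: $\Gamma$ is everything.* The Lie algebra $\mathfrak h$ of $\Gamma$ is a nonzero real subspace of $\mathfrak{sl}_\chi(\mathbb C)$, invariant under $\mathrm{Ad}A_0$ and $\mathrm{Ad}A_1$. These two maps act irreducibly over $\mathbb C$ at $\sigma=0$, and hence for small $\sigma$.

Considering $\mathfrak h\cap i\mathfrak h$ and $\mathfrak h+i\mathfrak h$, we see that $\mathfrak h$ is the whole algebra or a real form. In the latter case $\operatorname{tr}\mathrm{Ad}A_0=\operatorname{tr}A_0\operatorname{tr}A_0^{-1}-1$ is real, which has probability zero. Since $\mathrm{PGL}_\chi(\mathbb C)$ is connected, it equals $\Gamma$.

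The required threshold on $\sigma$ is almost surely positive, which proves the proposition. ∎

### A.5 Proof of Theorem 4.2

Call $(U_0,U_1)$ *generic* if, for $g=U_1U_0^{-1}$ and every nonempty word $w$, the matrices $g$ and $U_wgU_w^{-1}$ generate the full matrix algebra.

Almost every pair is generic. For each $w$, failure is a real-analytic condition, so one example suffices. Take $U_0$ to be a unitary $|w|$-th root of the Fourier matrix $F$, and let $g=e^{it\Delta}$, where $\Delta$ is real and diagonal with distinct entries. As $t\to0$, we have $(g-I)/(it)\to\Delta$ and $U_w\to F$. The matrices $\Delta$ and $F\Delta F^{-1}$ generate the full algebra, so small $t\ne0$ gives an example.

**Lemma A.4 (Spanning).** *Let the pair be generic and $p=2\chi^2$. If $p$ letters of a word vary freely and the others are fixed, the products $U_w$ span all matrices.*

*Proof.* Let $V_j$ be the span of the products up to, but excluding, the $j$-th free letter, and let $V_{p+1}$ be the final span. Then $V_{j+1}=(V_j+V_jg)W_j$, where $W_j$ is the product along a nonempty word.

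If the dimension stays constant for two consecutive steps, then $V_j$ is invariant under right multiplication by $g$ and $W_jgW_j^{-1}$. It is then a right ideal containing a unitary, and hence the full algebra. So the dimension grows at least once every two steps until it is $\chi^2$. ∎

We will use the following inequality. If $\Pi$ is an orthogonal projector and $\Pi O\Pi=0$, then in any state
$$|\langle O\rangle|\le2\|O\|\sqrt{1-\langle\Pi\rangle}.\tag{6}$$
This follows from $O=(I-\Pi)O+\Pi O(I-\Pi)$. We also define
$$\tau=\max_{w\ne w'\in\{0,1\}^k}|\operatorname{tr}U_wU_{w'}^\dagger|/\chi.$$

**Lemma A.5 (Reweighting cannot create coherence).** *Let the pair be generic and $0<\omega<1$. For every large $\ell$ there is $\zeta>0$ with the following property. Let*
$$\phi(s)=\prod_{j=1}^\ell f_j(s_j)\cdot xB_1(s_1)\cdots B_\ell(s_\ell)y,$$
*where $x,y,f_j(a)$ are nonzero and $\|B_j(a)-U_a\|\le\zeta$. Let $O_i$ act on sites $i,\dots,i+k-1$, with zero diagonal and norm at most one. Then $\phi\ne0$ and*
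$$\sum_{i\le \ell-k+1}|\langle O_i\rangle_\phi|\le\big(2^{k+1}\tau+4k\sqrt\omega\big)\ell.$$

*Proof.* Normalize $x,y$ and each $f_j$, so that $\mu(s)=\prod_j|f_j(s_j)|^2$ is a product probability measure. Let $q_j>0$ be the probability of the *minority* value at site $j$, breaking ties arbitrarily. Put $Z=\|\phi\|^2$. Choose $q\in(0,1/2)$ with $q^\omega\le1/4$ and $2\sqrt{2\chi kq}\le\omega$.

Given a set $S$ of at least $\omega\ell$ sites, split it into consecutive groups of $p$ sites, leaving fewer than $p$ over. Call a group *short* if it spans an interval of length at most $2p/\omega$. The other groups contain at most $\omega\ell/2$ sites. The number of short groups thus tends to infinity with $\ell$.

There are finitely many patterns of bounded length. By Lemma A.4, there is therefore $\gamma>0$ such that on the interval of any short group,
$$\sum_w|\tilde xU_w\tilde y|^2\ge\gamma\|\tilde x\|^2\|\tilde y\|^2\qquad\text{for all }\tilde x,\tilde y.\tag{7}$$
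The sum is over the group's letters, with the other letters fixed arbitrarily.

*Case 1: at least $\omega\ell$ sites have $q_j\ge q$.* Let $S$ be these sites. First suppose that $B_j(a)=U_a$.

Each channel $\rho\mapsto\sum_a|f_j(a)|^2U_a\rho U_a^\dagger$ is unital and trace preserving. By (7), the composition over a short group maps every density matrix to one that is at least $\gamma q^pI$. It therefore contracts the trace-norm distance to $I/\chi$ by a factor $1-\chi\gamma q^p$. The same holds for the adjoint channels.

Choose $M$, independently of $\ell$, so that $M$ short groups reduce this distance to at most $\omega'=\omega/(2^{k+2}\chi)$. For large $\ell$ we obtain $Z\ge1/(2\chi)$. There are now three kinds of terms.

- Suppose that $O_i$ has $M$ short groups on each side. Write $f(w)$ for the product of the $f_j$ on its support. Then
$$Z\langle O_i\rangle=\sum_{w\ne w'}(O_i)_{w'w}f(w)\overline{f(w')}\operatorname{tr}(\rho_LU_w\rho_RU_{w'}^\dagger),$$
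with $\rho_L,\rho_R$ within $\omega'$ of $I/\chi$. Each trace has modulus at most $\tau/\chi+2\omega'$, and $(\sum_w|f(w)|)^2\le2^k$. So $|\langle O_i\rangle|\le2^{k+1}\tau+\omega$.
- Suppose that the support of $O_i$ avoids $S$. It contains a minority value with Born probability at most $kq/Z\le2\chi kq$. By (6), $|\langle O_i\rangle|\le\omega$.
- Every other term meets a site of $S$ that is in no short group, or is in one of the first or last $M+k$ short groups. For large $\ell$ there are at most $k\omega\ell$ such terms.

Replacing $U_a$ by $B_j(a)$ changes $\phi$ by at most $(1+\zeta)^\ell-1$ in norm. Since $Z\ge1/(2\chi)$, a small $\zeta$ changes each expectation by at most $\omega$. The total is at most $(2^{k+1}\tau+3k\omega)\ell$.

*Case 2: fewer than $\omega\ell$ sites have $q_j\ge q$.* Let $S$ consist of the $\lceil\omega\ell\rceil$ sites with largest $q_j$. The smallest of their values, $q_*$, is less than $q$.

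For small $\zeta$, all products $xB_1(s_1)\cdots B_\ell(s_\ell)y$ have squared modulus at most $2$. Also, (7) for one short group gives $Z\ge\gamma q_*^p/2$. The Born probability of at least $\omega\ell$ minority values outside $S$ is therefore at most
$$\frac{2\cdot2^\ell q_*^{\omega\ell}}{Z}\le\frac4\gamma\,2^\ell q^{\omega\ell-p}\le\frac4\gamma\,q^{-p}2^{-\ell}\le\omega$$
for large $\ell$. The expected number of minority values is thus at most $4\omega\ell$. By (6) and the Cauchy–Schwarz inequality, $\sum_i|\langle O_i\rangle|\le4\sqrt{k\omega}\,\ell$. ∎

We now prove the theorem. For independent Haar unitaries, the normalized trace of any nontrivial reduced word tends to zero in probability as $\chi\to\infty$ (Voiculescu, 1991). So for large $\chi$, we have $2^{k+1}\tau\le\theta/8$ with probability at least $1-\beta/3$.

Choose $\omega$ with $4k\sqrt\omega\le\theta/8$, and take $\ell\ge8k/\theta$ and $\zeta$ from Lemma A.5. For small $\sigma$, outside a further event of probability $2\beta/3$, the pair $(A_0,A_1)$ is dense and $\|A_a-U_a\|\le\zeta/2$.

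Theorem 4.1 then gives a presentation of $\psi_t$ with $\|B_j(a)-U_a\|\le\zeta$ for large $N$. If it presents the conjugate, replace $H$ by $\bar H$, which has the same diagonal.

Tile the middle sites by windows of length $\ell$. Conditioned on the spins outside a window, the state has the form in Lemma A.5. The expectation of a term inside the window is an average over these conditional states.

The off-diagonal part of each $h_i$ has norm at most $2$. Terms inside windows therefore contribute at most $\theta N/2$ in absolute value. The remaining $kN/\ell+O(1)$ terms contribute at most $\theta N/4+O(1)$. The diagonal part of $H$ contributes at least $E_{\rm cl}$. ∎

### A.6 Proof of Proposition 4.3

For a fixed nonzero row $x$, we have $\Pr(|xy_0|\le2^{-N}\|x\|)\le4^{-N}$. The matrices $A_a$ are almost surely invertible. A union bound and the Borel–Cantelli lemma therefore give, for all large $N$,
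$$e^{-CN}\le|\psi_0(s)|\le e^{CN}\qquad\text{for all }s.\tag{8}$$

(a) Let $s^*$ attain $E_{\rm cl}$, and multiply $\psi_0$ by $e^{-\lambda\,\mathrm{dist}(s,s^*)}$, where dist is Hamming distance. This stays in $\mathcal M_\chi$ and does not change phases. Raising $\lambda$ by $\log(1+\epsilon)/(2N)$ respects (2), so any constant $\lambda$ is reached in $O(N)$ steps.

By (8), a large constant $\lambda$ makes the expected distance to $s^*$ at most $\omega N$, for any prescribed $\omega>0$. Apply (6) to each $h_i-\langle s^*|h_i|s^*\rangle$. This gives $E\le E_{\rm cl}+4\sqrt{k\omega}\,N$.

(b) Write the target in canonical form, with all tensors of norm at most one. Interpolate linearly between the initial and target tensors with a complex parameter $z$. Each amplitude is a polynomial $p_s(z)$ of degree at most $N+2$, with $|p_s'|\le e^{CN}$ on $|z|\le2$.

By (8), there is $\varrho=e^{-O(N)}$ such that $|p_s(z)|\ge|p_s(0)|/2$ on $|z|\le\varrho$, and the state at $1+iy$ is within $e^{-N}$ of the target for $0\le y\le\varrho$. The polynomials have at most $(N+2)2^N$ roots in total. Some line $\operatorname{Im}z=y$ in this range therefore has distance at least $e^{-O(N)}$ from every root.

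Along the path $0\to iy\to1+iy$, all logarithmic derivatives are at most $e^{O(N)}$. Divide it into $e^{O(N)}$ steps, each changing every $\log p_s$ by at most $\min(\epsilon,\delta)/10$. These steps obey both constraints. ∎

### A.7 Proof of Proposition 4.4

The operator $e^{-H/(8N)}$ is a product of single-site operators, so it preserves $\mathcal M_\chi$. Each amplitude of the unnormalized iterate is a polynomial in $A_0,A_1,x_0,y_0$. It is not identically zero, as $A_0=A_1=I$ shows. Thus all iterates almost surely have full support.

Let $Y$ have the spectral distribution of $(H-E)/(8N)$ in the current state. Then $\mathbb EY=0$ and $|Y|\le1/4$. Put $V=\mathbb EY^2$ and $\nu=(\mathbb Ee^{-2Y})^{1/2}\in[1,e^{1/4}]$. The first term of (1) is
$$\frac{16N}{\nu}\,\mathbb E\big[Y(e^{-Y}-1)\big]\le-16Ne^{-1/2}V.$$
Also $\mathcal I=\operatorname{Var}(e^{-Y})/\nu^2\le e^{1/2}V$, so the second term is at most $4Ne^{1/2}V$. Their sum is at most $-3NV$, which is negative unless the state is an eigenstate.

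The ground state is uniform, and its overlap with $\psi_0$ is $2^{-N/2}x_0(A_0+A_1)^Ny_0$. Since $A_0+A_1$ is almost surely invertible, the argument for (8) shows that the normalized overlap is at least $e^{-CN}$ for large $N$. The spectral gap is $2$, so
$$E[\psi_t]+N\le2Ne^{2CN}e^{-t/(2N)}.$$
This is at most $e^{-N}$ after $O(N^2)$ steps. ∎

## B Limitations

The lower bounds concern runs that satisfy the certificate's hypothesis at every configuration. They do not show that the practical PWO algorithm is slow, since it only clips a loss on sampled configurations. They also do not cover the GRU, transformer and RWKV models of Duque et al. (2026), which are not matrix product states of fixed bond dimension.

The bond dimension and initial matrices are fixed as $N\to\infty$, and the bond dimension may not grow during the run. Theorem 4.1 excludes $\chi=2$, and Theorem 4.2 requires large $\chi$ and small $\sigma$. The constant $c$ is not explicit and may be very small. We determine the exponential order of the number of steps, but not its exponent.
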